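# How Many Edges Does a Spherical Tree Need? Distortion Bounds for the Spherical Tree-Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spherical Tree-Sliced Wasserstein (STSW) distance projects two measures on $\mathbb S^d$ onto star-shaped trees with $k$ edges, using a splitting map to share mass among the edges. We study how well it can approximate the Wasserstein distance $W_1$, for fixed $d\ge2$, on pairs with $W_1\ge1/N$ and $N$ large. For $k\ge d$, the least distortion over all orthogonally invariant splitting maps is of order $\log N+\sqrt{N^{d-1}/k}$. The lower bound holds for every $k$, every splitting map and every way of sampling trees. For $L\ge2$ freely chosen trees with $k\ge2$ edges, the least distortion is $\log N+m+\sqrt{mN^{d-1}/k}$, where $m=\lceil N^d/(Lk)\rceil$. This holds whenever the expression is at most $N^{1/2}$ ($d=2$) or $N^{d/(d+1)}$ ($d\ge3$), within a factor $O(\log N)$, and within a constant factor if also $L\ge N$. Finally, the softmax splitting maps with which STSW was introduced are far from optimal. With uniformly sampled trees and the best temperature and number of edges, their distortion is at least of order $\sqrt N$ on $\mathbb S^2$, and is between orders $N/\log N$ and $N$ for $d\ge3$.

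## 1 Introduction

Sliced distances replace one optimal transport problem by an average of problems that have closed-form solutions. Tran et al. (2025a) proposed slicing measures on the sphere with *spherical trees*, which consist of $k$ great semicircles glued at a root. They proved that the resulting STSW distance is a metric for every orthogonally invariant splitting map, and reported good experimental results with a softmax map.

The reason for using a tree is that it should retain more information than a single line. The metric property does not measure this gain, since it already holds for $k=1$. We measure it by the distortion between STSW and $W_1$ at a given resolution, and ask how small any choice of trees and splitting map can make that distortion.

**Related work.** Tree systems and splitting maps come from Tran et al. (2024; 2025b). With one edge, STSW uses the vertical slices of Quellmalz et al. (2023), parametrized by arc length.

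For ordinary slicing on a Euclidean ball, the best Hölder exponents in the comparison with $W_1$ are known. The exponent is $1/d$ for the sliced distance (Carlier et al., 2025) and $2/(d+2)$ for the max-sliced distance, where Niles-Weed and Shkrob (2026) proved a bound of Bobkov and Götze sharp. Zighem (2026) treats all finite orders $p$. These results do not cover trees.

STSW is an $L^1$ norm of a linear image of $\mu-\nu$. Multiscale embeddings of $W_1$ into $L^1$ have logarithmic distortion (Charikar, 2002; Indyk and Thaper, 2003). Gartland and Ostrovskii (2026), improving on Naor and Schechtman (2007), showed that this is optimal. We know of no stronger published lower bound that applies to all splitting maps, and of no bound that accounts for the numbers of edges and trees.

Our proofs borrow several ideas. The first lower bound uses the variance estimate behind Beck's (1984) jittered sampling. The second uses a Gaussian vector restricted to a subspace, as in Lovett and Meka (2015). The construction combines a multiscale decomposition with embeddings of the kind introduced by Kashin (1977). A similar square-root gain from a $k$-valued output appears in distributed testing (Acharya et al., 2020). The example in §5 is a spherical version of a fan-shaped oscillation that Zighem (2026) uses against Euclidean slices.

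**Contribution.** We prove three groups of results, for fixed $d\ge2$ and fine resolution $1/N$.

1. Every choice of trees and splitting map has distortion at least of order $\log N+\sqrt{N^{d-1}/k}$. A further lower bound applies when few trees are used.

2. We construct splitting maps that match these bounds. For uniformly sampled trees and $k\ge d$, the maps are orthogonally invariant and optimal up to a constant. For finitely many trees, they are optimal up to a factor $O(\log N)$ in the range stated in Corollary 4.2.

3. With uniformly sampled trees, no temperature and no number of edges brings the softmax distortion below order $\sqrt N$ on $\mathbb S^2$, or below order $N/\log N$ for $d\ge3$. The second bound is sharp up to the logarithm.

**Organization.** We recall STSW in §2. The lower bounds are in §3, the constructions in §4, and the softmax result in §5. Proofs are collected in Appendix A.

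## 2 Preliminaries

This section fixes notation and states the embedding theorem that we use. Throughout, $d\ge2$, $0<\varepsilon\le\varepsilon_0(d)$ and $N=1/\varepsilon$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. We write $|\cdot|_1$ and $|\cdot|_2$ for vector norms.

**Wasserstein Distance.** Let $\rho$ be the geodesic distance on $\mathbb S^d$, and let $dz$ be the uniform probability measure. For a signed measure $f$ of total mass zero, $\|f\|_{\rm KR}$ is the supremum of $\int\phi\,df$ over 1-Lipschitz functions $\phi$. Then $W_1(\mu,\nu)=\|\mu-\nu\|_{\rm KR}$.

**Spherical Trees and Splitting Maps.** A spherical tree $\mathcal T$ is given by a root $x\in\mathbb S^d$ and directions $y_1,\dots,y_k\in\mathbb S^d\cap x^\perp$. Its edges are the semicircles $x\cos t+y_i\sin t$, $0\le t\le\pi$, glued only at $t=0$. Under the *uniform law* $\sigma$, the root is uniform and, given the root, the directions are independent and uniform.

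A *splitting map* is a continuous map $(z,\mathcal T)\mapsto\alpha(z,\mathcal T)$ into the probability simplex of $\mathbb R^k$. It is *invariant* if $\alpha(gz,g\mathcal T)=\alpha(z,\mathcal T)$ for all $g\in\mathrm O(d+1)$. We usually omit $\mathcal T$, and we write $t(z)=\rho(x,z)$. The projection onto $\mathcal T$ sends the fraction $\alpha_i(z)$ of the mass at $z$ to the point of edge $i$ with coordinate $t(z)$.

**Spherical Tree-Sliced Wasserstein Distance.** Let $\eta$ be any probability law on trees with $k$ edges. STSW is the $\eta$-average of the tree Wasserstein distance between the projected measures. The closed form for transport on trees gives $\mathrm{STSW}(\mu,\nu)=\|\mu-\nu\|$, where
$$
\|f\|=\mathbb E_{\mathcal T\sim\eta}\sum_{i=1}^k\int_0^\pi\Big|\int_{\{t>\tau\}}\alpha_i\,df\Big|\,d\tau. \tag{1}
$$
Tran et al. (2025a) take $\eta=\sigma$. Their Monte Carlo estimator takes $\eta$ uniform on $L$ sampled trees. For Dirac masses, (1) reads
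$$
\|\delta_a-\delta_b\|=\mathbb E\big[\,|t(a)-t(b)|+\min\{t(a),t(b)\}\,|\alpha(a)-\alpha(b)|_1\big]. \tag{2}
$$
If $\mathbb E|\alpha(a)-\alpha(b)|_1\le\Lambda\rho(a,b)$ for all $a,b$, then integrating (2) against an optimal coupling gives
$$
\|\mu-\nu\|\le(1+\pi\Lambda)\,W_1(\mu,\nu). \tag{3}
$$

**Embeddings into $L^1$.** Gartland and Ostrovskii (2026, Theorem 1.1) proved the following. Equip the measures of total mass zero on the grid $\{0,\dots,n\}^2$ with $\|\cdot\|_{\rm KR}$. Every embedding of this space into $L^1$ has distortion at least $c\log n$, for an absolute constant $c>0$.

## 3 Lower Bounds for Spherical Trees

We first define distortion, then bound it in terms of the numbers of edges and trees.

**Definition 3.1 (Distortion at resolution $\varepsilon$).** Let $A$ and $B$ be the infimum and supremum of $\|\mu-\nu\|/W_1(\mu,\nu)$ over probability measures with $W_1(\mu,\nu)\ge\varepsilon$. The *distortion* is $D_\varepsilon(\eta,\alpha)=B/A\in[1,\infty]$.

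**Theorem 3.2 (Number of edges).** *For every $k\ge1$, every law $\eta$ and every splitting map $\alpha$,*
$$
D_\varepsilon(\eta,\alpha)\gtrsim\log N+\sqrt{N^{d-1}/k}.
$$

See Appendix A.1 for the proof.

*Remark.* A comparison $c\,\mathrm{STSW}\le W_1\le C\,\mathrm{STSW}^{\theta}$ with $\theta\le1$ would give $D_\varepsilon=O(N^{1/\theta-1})$. So no such comparison holds with $\theta>2/(d+1)$, whatever $k$, $\eta$ and $\alpha$ are.

A computation uses finitely many trees. For $L$ trees with $k$ edges each, put
$$
m=\Big\lceil\frac{N^d}{Lk}\Big\rceil,\qquad
\Phi=\log N+m+\sqrt{\frac{mN^{d-1}}k},\qquad
\gamma=\min\Big\{\frac{d-1}2,\frac d{d+1}\Big\}.
$$
The sphere has about $N^d$ cells of diameter $\varepsilon$, so $m$ is roughly the number of cells per edge.

**Theorem 3.3 (Number of trees).** *If $\eta$ is supported on at most $L$ trees, then for every splitting map $\alpha$,*
$$
D_\varepsilon(\eta,\alpha)\gtrsim\min\Big\{N^\gamma,\ \frac m{\log N}+\sqrt{\frac{mN^{d-1}}k}\Big\}.
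$$

See Appendix A.2 for the proof.

*Remark.* The bound holds for every realization of the Monte Carlo estimator. On $\mathbb S^2$, it shows that the distortion is at least of order $\sqrt N$ whenever $Lk^2\le N^2$.

## 4 Optimal Splitting Maps

We now construct splitting maps that meet the lower bounds, first for finitely many trees and then for the uniform law.

### 4.1 Finitely many trees

At each dyadic scale, we describe $\mu-\nu$ by its integrals against bump functions and group the bumps into blocks. Each edge receives sums of bumps from blocks at well-separated distances from the root. The cumulative mass along the edge then records each sum separately.

**Theorem 4.1.** *Let $L,k\ge2$, and assume that $m=1$ or $\Phi\le N^\gamma$. There are $L$ trees and a splitting map such that, with $\eta$ uniform on these trees,*
$$
\mathbb E|\alpha(z)-\alpha(z')|_1\lesssim\rho(z,z')\quad\text{for all }z,z',
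$$
*and $\|\mu-\nu\|\gtrsim W_1(\mu,\nu)/\Phi$ whenever $W_1(\mu,\nu)\ge\varepsilon$. In particular, $D_\varepsilon(\eta,\alpha)\lesssim\Phi$.*

See Appendix A.3 for the proof.

If $L\ge N$, then $m\le1+N^{d-1}/k$, so the term $m$ in $\Phi$ is dominated by the other two. Theorems 3.2, 3.3 and 4.1 therefore give the following.

**Corollary 4.2.** *Let $L,k\ge2$ and $\Phi\le N^\gamma$. The infimum $D^*$ of the distortion over all choices of $L$ trees and all splitting maps satisfies $\Phi/\log N\lesssim D^*\lesssim\Phi$. If also $L\ge N$, then*
$$
D^*\asymp\log N+\sqrt{\frac{N^{d-1}}k}+\frac{N^{d-1/2}}{k\sqrt L}.
$$

### 4.2 Invariant splitting maps

For $k\ge d$, a generic tree determines an orthonormal frame, and the angles between its edges are independent of that frame. We use the angles to select one of the maps from Theorem 4.1, and the frame to position it.

**Theorem 4.3.** *For $k\ge d$,*
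$$
\inf_{\alpha\ \mathrm{invariant}}D_\varepsilon(\sigma,\alpha)\asymp\log N+\sqrt{N^{d-1}/k}.
$$

See Appendix A.4 for the proof.

*Remark.* Order $N^{d-1}/\log^2N$ edges are thus necessary and sufficient for distortion $O(\log N)$, the best order available to any $L^1$ embedding. On $\mathbb S^2$, the theorem covers every $k\ge2$.

## 5 Softmax Splitting Maps

We turn to the splitting maps used by Tran et al. (2025a). Write $z=x\cos t+\omega\sin t$ with $\omega\in\mathbb S^d\cap x^\perp$. For a temperature parameter $\zeta\in\mathbb R$, their map is
$$
\alpha^\zeta(z)=\operatorname{softmax}\big(\zeta\beta_1(z),\dots,\zeta\beta_k(z)\big),\qquad \beta_i(z)=\rho(\omega,y_i)\sin t.
$$
Put $\mathcal E=N^{-1/2}$ if $d=2$, and $\mathcal E=N^{-1}\log N$ if $d\ge3$.

**Theorem 5.1.** *There are probability measures $\mu,\nu$, depending only on $d$ and $\varepsilon$, with $W_1(\mu,\nu)\ge\varepsilon$ and the following property. For $\eta=\sigma$ and $\alpha=\alpha^\zeta$, with any $k\ge1$ and $\zeta\in\mathbb R$,*
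$$
\|\mu-\nu\|\lesssim\mathcal E\,\|\delta_a-\delta_b\|\qquad\text{whenever }\rho(a,b)=\varepsilon.
$$
*Moreover,*
$$
1/\mathcal E\ \lesssim\ \inf_{k,\zeta}D_\varepsilon(\sigma,\alpha^\zeta)\ \lesssim\ N.
$$

See Appendices A.5 and A.6 for the proof. The obstruction is that softmax weights vary slowly along the meridians through the root, however sharply they vary across them.

*Remark.* The same two pairs of measures work for all parameters. The lower bound therefore also holds for any weighted average or maximum of these distances over $k$ and $\zeta$.

## 6 Conclusion

With an optimal invariant splitting map, $k\ge d$ edges divide the distortion $N^{(d-1)/2}$ by $\sqrt k$, until it reaches $\log N$. No sampling law does better. With uniformly sampled trees, softmax maps have distortion polynomial in $N$ however many edges they use. These are worst-case statements in fixed dimension, and they do not predict performance on a particular learning task.

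We have not determined the optimum for invariant maps with $2\le k<d$, or for finitely many trees when $m>1$ and $\Phi>N^\gamma$. The logarithmic gaps in Corollary 4.2 and Theorem 5.1 remain, as does the gap between $\sqrt N$ and $N$ for softmax maps on $\mathbb S^2$.

## A Theoretical Proofs

### A.1 Proof of Theorem 3.2

**Two observations.** By (2), $\pi B\ge\|\delta_a-\delta_{-a}\|\ge\mathbb E|\pi-2t(a)|$. Averaging over $a$ gives $B\gtrsim1$.

Next, let $f\ne0$ have total mass zero and $\varepsilon$-separated support. Its normalized positive and negative parts are at $W_1$ distance at least $\varepsilon$. By homogeneity,
$$
A\|f\|_{\rm KR}\le\|f\|\le B\|f\|_{\rm KR}. \tag{4}
$$

**The logarithmic term.** The sphere contains an $\varepsilon$-separated, $O(1)$-bi-Lipschitz copy of a rescaled planar grid with $\asymp N$ points per side. By (1) and (4), the measures of total mass zero on this grid embed into $L^1$ with distortion $\lesssim B/A$. The theorem of Gartland and Ostrovskii gives $B/A\gtrsim\log N$.

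**The square-root term.** Let $a_1,\dots,a_n$ be a maximal $3\varepsilon$-separated set, so $n\asymp N^d$. Choose $b_j$ with $\rho(a_j,b_j)=\varepsilon$. For $s\in\mathbb R^n$, the measure $f_s=\sum_js_j(\delta_{a_j}-\delta_{b_j})$ has $\varepsilon$-separated support, and $\|f_s\|_{\rm KR}=\varepsilon|s|_1$. For each tree, define $v_{i,\tau}\in[-1,1]^n$ by
$$
v_{i,\tau}(j)=\alpha_i(a_j)\mathbf 1_{\{t(a_j)>\tau\}}-\alpha_i(b_j)\mathbf 1_{\{t(b_j)>\tau\}}.
$$
Then $\|f_s\|=\mathbb E\sum_i\int|\langle s,v_{i,\tau}\rangle|\,d\tau$.

Let $P$ be an orthogonal projection of rank at least $n/2$, and let $s$ be a standard Gaussian vector in its range. The mean of $|\langle s,v\rangle|$ is $\sqrt{2/\pi}\,|Pv|_2$. The mean of $|s|_1$ is $\sqrt{2/\pi}\sum_j\sqrt{P_{jj}}\ge\sqrt{2/\pi}\,n/2$. Averaging (4) over $s$ gives
$$
\frac{An\varepsilon}2\le\mathbb E\sum_i\int_0^\pi|Pv_{i,\tau}|_2\,d\tau. \tag{5}
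$$
Take $P$ to be the identity. We have $|v_{i,\tau}|_2^2\le|v_{i,\tau}|_1$ and
$$
\mathbb E\sum_i\int|v_{i,\tau}|_1\,d\tau=\sum_j\|\delta_{a_j}-\delta_{b_j}\|\le Bn\varepsilon.
$$
By Cauchy–Schwarz, $An\varepsilon\lesssim\sqrt{kBn\varepsilon}$. Since $B\gtrsim1$ and $n\varepsilon\asymp N^{d-1}$, we obtain $B/A\gtrsim\sqrt{N^{d-1}/k}$. ∎

### A.2 Proof of Theorem 3.3

Keep the notation of A.1, and put $p=\lfloor n/(8Lk)\rfloor$. If $p=0$, then $m\lesssim1$ and Theorem 3.2 suffices. Otherwise $p\asymp m$.

For all $a,b$, equation (2) gives
$$
\mathbb E\big[t(a)\,|\alpha(a)-\alpha(b)|_1\big]\le2\|\delta_a-\delta_b\|\lesssim B\max\{\rho(a,b),\varepsilon\}. \tag{6}
$$
When $\rho(a,b)<\varepsilon$, the last step uses the triangle inequality through a point at distance $2\varepsilon$ from $a$.

Put $t_j=t(a_j)$, $\Delta_{ij}=\alpha_i(a_j)-\alpha_i(b_j)$ and $e_\tau(j)=\mathbf 1_{\{t(a_j)>\tau\}}-\mathbf 1_{\{t(b_j)>\tau\}}$. Then $v_{i,\tau}=u_{i,\tau}+w_{i,\tau}$, where
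$$
u_{i,\tau}(j)=\Delta_{ij}\mathbf 1_{\{t_j>\tau\}},\qquad w_{i,\tau}(j)=\alpha_i(b_j)e_\tau(j).
$$
We choose $P$ to remove most of $u$, and we bound $w$ directly.

**Step 1: the vectors $u$.** Let $h=p^{-1}\log(\pi/\varepsilon^2)$. Call the numbers $\pi(q/p)^2$ and $\pi e^{-qh}$, for $q=0,\dots,p$, *cuts*. There are at most $4p$ of them. Let $P$ project onto the orthogonal complement of all the vectors $u_{i,\tau}$, over the $L$ trees, the $k$ edges and the cuts $\tau$. Its rank is at least $n-4pLk\ge n/2$.

Let $\tau^+$ be the least cut that is at least $\tau$. Let $t^-$ be the greatest cut less than $t$, with $0^-=0$. The two families of cuts give, respectively,
$$
t-t^-\lesssim\sqrt t/p,\qquad t-t^-\le ht+\varepsilon^2. \tag{7}
$$
The vector $\tilde u_{i,\tau}=u_{i,\tau}-u_{i,\tau^+}$ has entries $\Delta_{ij}\mathbf 1_{\{t_j^-<\tau<t_j\}}$, and $|Pu_{i,\tau}|_2\le|\tilde u_{i,\tau}|_2$. Write $U=\mathbb E\sum_i\int|\tilde u_{i,\tau}|_2\,d\tau$.

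From $|\tilde u|_2\le|\tilde u|_1$, (6) and the second bound in (7),
$$
U\le\mathbb E\sum_{i,j}|\Delta_{ij}|(ht_j+\varepsilon^2)\lesssim(h+\varepsilon)Bn\varepsilon. \tag{8}
$$
From $|\tilde u|_2^2\le|\tilde u|_1$, Cauchy–Schwarz, (6) and the first bound in (7),
$$
U^2\le k\int_0^\pi\frac{d\tau}{\sqrt\tau}\cdot\mathbb E\sum_i\int_0^\pi\sqrt\tau\,|\tilde u_{i,\tau}|_1\,d\tau
\lesssim\frac kp\,\mathbb E\sum_{i,j}|\Delta_{ij}|\,t_j\lesssim\frac{kBn\varepsilon}p. \tag{9}
$$

**Step 2: the vectors $w$.** Let $Z_\varepsilon=\{b_1,\dots,b_n\}$. For $r=2\varepsilon,4\varepsilon,\dots$, up to the first value exceeding $\pi$, let $Z_r$ be a maximal $r$-separated subset of the sphere. Link each $z\in Z_r$ to a nearest point $z^*\in Z_{2r}$. For the single point of the last level, set $\alpha(z^*)=0$ by convention.

For $z\in Z_r$, let $I_z$ be the set of $j$ such that the chain of links starting at $b_j$ reaches $z$ at level $r$. Telescoping along the chains gives
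$$
w_{i,\tau}=\sum_r\sum_{z\in Z_r}\big(\alpha_i(z)-\alpha_i(z^*)\big)\,e_\tau\mathbf 1_{I_z}.
$$
For $j\in I_z$ we have $\rho(b_j,z)\le2r$. Hence $|I_z|\lesssim(r/\varepsilon)^d$, and $e_\tau\mathbf 1_{I_z}$ vanishes unless $|\tau-t(z)|\le3r$. Also $\int e_\tau(j)^2d\tau\le\varepsilon$ for each $j$. By Cauchy–Schwarz,
$$
\int|e_\tau\mathbf 1_{I_z}|_2\,d\tau\lesssim\sqrt{r\varepsilon|I_z|}\lesssim n\varepsilon\,r^d(\varepsilon/r)^{(d-1)/2}.
$$

For $r\le1$, put $R=r^{1/(d+1)}$. At most $O((R/r)^d)$ points of $Z_r$ lie within $R$ of the root. Applying (6) to the others gives
$$
r^d\,\mathbb E\sum_{z\in Z_r}|\alpha(z)-\alpha(z^*)|_1\lesssim R^d+\frac{Br}R\lesssim Br^{d/(d+1)}.
$$
The final bound is trivial for $r>1$. The exponents $(d-1)/2$ and $d/(d+1)$ are distinct for every integer $d\ge2$, so summing the geometric series gives
$$
\mathbb E\sum_i\int|w_{i,\tau}|_2\,d\tau\lesssim Bn\varepsilon\sum_r(\varepsilon/r)^{(d-1)/2}r^{d/(d+1)}\lesssim Bn\varepsilon\cdot\varepsilon^\gamma. \tag{10}
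$$

**Step 3: conclusion.** Insert (8)–(10) into (5) and use $B\gtrsim1$. This gives
$$
\frac AB\lesssim\varepsilon^\gamma+\min\Big\{\frac{\log N}m,\ \sqrt{\frac k{mN^{d-1}}}\Big\},
$$
which is the claim. ∎

### A.3 Proof of Theorem 4.1

We need a standard embedding lemma.

**Lemma A.1.** *For every $n$ there is a $200n\times n$ matrix $G$ with entries in $\{0,1\}$ such that $|Gy|_1\ge\sqrt n\,|y|_1$ for all $y$.*

*Proof.* Take $Q=100n$ independent uniform sign vectors $g_q\in\{\pm1\}^n$. For $|y|_2=1$, Khintchine's inequality gives $\mathbb E|\langle g_1,y\rangle|\ge1/\sqrt3$. Symmetrization and the contraction principle give
$$
\mathbb E\sup_{|y|_2=1}\Big|\frac1Q\sum_q|\langle g_q,y\rangle|-\mathbb E|\langle g_1,y\rangle|\Big|\le4\sqrt{n/Q}=0.4.
$$
So some realization satisfies $\sum_q|\langle g_q,y\rangle|\ge n|y|_2\ge\sqrt n\,|y|_1$ for all $y$. Take the positive and negative parts of the $g_q$ as the rows of $G$. ∎

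**Step 1: scales.** We use dyadic scales $r_0\le r\le r_1$, and write $u=r/r_0$. Here $r_0\asymp\varepsilon$, and $r_1$ is a small constant chosen below.

Let $\psi_{r,\xi}$, for $\xi\in r\mathbb Z^{d+1}$, be the multilinear hat functions of the grid $r\mathbb Z^{d+1}$. They are nonnegative and $O(1/r)$-Lipschitz, they sum to 1, and their supports have bounded overlap. Restrict them to the sphere and discard those that vanish there. For $f=\mu-\nu$, put $f_r=(\int\psi_{r,\xi}\,df)_\xi$.

Let $\phi$ be a 1-Lipschitz function vanishing at a point of the sphere, and extend it to an $O(1)$-Lipschitz function on $\mathbb R^{d+1}$. Its multilinear interpolant $\phi_r$ satisfies $|\phi-\phi_r|\lesssim r$. The interpolation spaces are nested, so $\phi_r-\phi_{2r}$ is a combination of the $\psi_{r,\xi}$ with coefficients $O(r)$. The relevant coefficients of $\phi_{r_1}$ are $O(1)$. Taking $r_0/\varepsilon$ small, independently of $r_1$, we obtain
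$$
W_1(\mu,\nu)\le\frac\varepsilon2+C(d,r_1)\sum_rr\,|f_r|_1. \tag{11}
$$

**Step 2: blocks and rows.** Put $b=\lceil N^{d-1}/(km)\rceil$, so that $\Phi\asymp\log N+m\sqrt b$. Define
$$
b_r=\lceil b/u^{d-1}\rceil,\qquad m_r=\lceil m/u\rceil,\qquad c_r=m_r\sqrt{b_r}/\Phi.
$$
Summing geometric series gives $\sum_rc_r\lesssim1$.

Group the grid nodes of scale $r$ into cubes with $\lceil b_r^{1/d}\rceil$ nodes per side. The retained hats of one cube form a *block*. A block has $O(b_r)$ hats, and its support has geodesic diameter at most $s_r=Cb_r^{1/d}r$.

Pad every nonempty block with zero functions to a common size $\asymp b_r$, and apply Lemma A.1. Each matrix row selects some hats of the block, and we call their sum a *row*. Rows take values in $[0,1]$, each block has $O(b_r)$ rows, and
$$
\sum_{\text{rows }g\text{ of scale }r}\Big|\int g\,df\Big|\gtrsim\sqrt{b_r}\,|f_r|_1. \tag{12}
$$

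Let $w_r=\kappa/m_r$, where $\kappa\le1/2$ is a small constant fixed in Step 3. We choose $r_1$ and then $\varepsilon_0$ so that $s_r\le w_r$ at every scale. There are two cases.

- If $m_r=1$, then $b_r\lesssim r^{1-d}$ gives $s_r\lesssim r_1^{1/d}$.
- If $m_r>1$, then $m>1$, so $\Phi\le N^\gamma$ by hypothesis. Hence $s_rm_r\lesssim\varepsilon m\sqrt b\lesssim\varepsilon^{1-\gamma}$.

We use $R_r$ copies of every row, each multiplied by $a_r$, where
$$
R_r=\Big\lceil\frac{u^{1/4}c_rLr}{b_r}\Big\rceil,\qquad a_r=\frac{c_rLr}{R_rb_r}\le u^{-1/4}.
$$

**Step 3: assigning rows to edges.** Let $x_0$ be the first coordinate vector. Take $\lfloor L/2\rfloor$ distinct trees with root $x_0$, and as many with root $-x_0$. If $L$ is odd, add one tree with constant splitting weights. Since $s_r\le1/2$, every block is supported in $\{t\ge1\}$ for at least one of the two roots. Assign it to such a root. We treat each root separately.

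Divide the $t$-axis into *zones* of length $2w_r$. A block of scale $r$ belongs to the zone containing the minimum of $t$ on its support. Blocks in distinct zones of equal parity are separated in $t$ by at least $w_r$.

The cubes of the blocks in one zone lie in a subset of $\mathbb R^{d+1}$ of volume $O(w_rs_r)$. A zone therefore contains $O(w_rs_r^{-d})$ blocks and $O(w_rr^{-d})$ rows. The number of copies of rows in a zone is at most a constant times
$$
R_rw_rr^{-d}\le\frac{\kappa r^{-d}}{m_r}+\frac{\kappa u^{1/4}Lr^{1-d}}{\Phi\sqrt{b_r}}\lesssim\kappa Lk\,\big(u^{1-d}+u^{1/4-(d-1)/2}\big). \tag{13}
$$
Here we used $m\ge N^d/(Lk)$ and $\Phi\sqrt b\gtrsim mb\ge N^{d-1}/k$. The sum of (13) over all scales is $O(\kappa Lk)$, with a constant independent of $\kappa$ and $r_1$.

Set aside edge 1 of every tree. The trees with a given root have $\lfloor L/2\rfloor(k-1)\ge Lk/6$ other edges. Number these edges so that consecutive numbers cycle through the trees. Fix $\kappa$ small enough that each pair (scale, parity) can be given its own interval of numbers, long enough for all the copies in any one zone.

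In every zone, list the copies block by block. Place the $j$-th copy on the $j$-th edge of the interval reserved for that scale and parity.

Each tree receives $O(1+R_rb_r/L)$ copies from any one block. Each point lies in the support of $O(1)$ blocks per scale. So the sum of all the functions placed on one tree is everywhere at most a constant times
$$
\sum_ra_r(1+R_rb_r/L)\le\sum_r(u^{-1/4}+c_rr)\lesssim1.
$$
For $i\ge2$, let $\alpha_i$ be a small constant times the sum of the functions placed on edge $i$, and let $\alpha_1=1-\sum_{i\ge2}\alpha_i\ge0$. A partition of unity on the space of trees extends these weights to a splitting map.

**Step 4: the upper estimate.** Each hat occurs in $O(R_rb_r)$ copies of rows. Hence
$$
\mathbb E|\alpha(z)-\alpha(z')|_1\lesssim\frac1L\sum_ra_rR_rb_r\frac{\rho(z,z')}r=\rho(z,z')\sum_rc_r\lesssim\rho(z,z').
$$
By (3), $B\lesssim1$.

**Step 5: the lower estimate.** Consider an edge carrying rows $g_1,g_2,\dots$ of scale $r$. Their supports lie over $t$-intervals in $[1,\pi]$, separated by gaps of length at least $w_r$. Put $F(\tau)=\sum_q\int_{\{t>\tau\}}g_q\,df$, which vanishes for $\tau\ge\pi$.

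The function $F$ is constant on the open interval of length $w_r$ just before the $q$-th $t$-interval, and on the one just after it. The two values differ by $\int g_q\,df$. Each $\tau$ lies in at most two of these open intervals, so
$$
\int_0^\pi|F|\,d\tau\ge\frac{w_r}2\sum_q\Big|\int g_q\,df\Big|.
$$
Sum over edges and trees, and apply (12):
$$
\|f\|\gtrsim\frac1L\sum_r\frac{a_rR_r\sqrt{b_r}}{m_r}\,|f_r|_1=\frac1\Phi\sum_rr\,|f_r|_1.
$$
By (11), this is $\gtrsim W_1(\mu,\nu)/\Phi$ when $W_1(\mu,\nu)\ge\varepsilon$. ∎

### A.4 Proof of Theorem 4.3

The lower bound is Theorem 3.2. For the upper bound, apply Theorem 4.1 with $L=\lceil N^d\rceil$, so that $m=1$. Denote the resulting roots by $x_l$, the weights by $\alpha^l$, and the seminorm by $\|\cdot\|_L$.

Let $\Gamma$ be the Gram matrix of the directions of $\mathcal T$. Almost surely, $y_1,\dots,y_d$ are linearly independent. Applying Gram–Schmidt to $(x,y_1,\dots,y_d)$ then gives $g_{\mathcal T}\in\mathrm O(d+1)$ with $g_{\mathcal T}x_0=x$ and $g_{h\mathcal T}=hg_{\mathcal T}$ for all orthogonal $h$. By invariance of $\sigma$, the matrix $g_{\mathcal T}$ is Haar distributed and independent of $\Gamma$. Fix orthogonal maps $h_l$ with $h_lx_l=x_0$, and put $g_{\mathcal T,l}=g_{\mathcal T}h_l$.

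The entry $\langle y_1,y_2\rangle$ has no atoms, so its range splits into $L$ intervals of probability $1/L$. Using these intervals, choose continuous functions $\chi_l(\Gamma)\in[0,1]$ such that
$$
\mathbb P(\chi_l=1)\ge\frac1{2L},\qquad\mathbb P(\chi_l>0)\le\frac1L.
$$
Choose them with disjoint compact supports, inside the open set where $y_1,\dots,y_d$ are linearly independent. Define
$$
\alpha_i(z,\mathcal T)=\sum_l\chi_l(\Gamma)\,\alpha^l_i(g_{\mathcal T,l}^{-1}z)\quad(i\ge2),\qquad\alpha_1=1-\sum_{i\ge2}\alpha_i.
$$
This is a continuous invariant splitting map.

Let $g$ be Haar distributed. Restricting (1) to the events $\{\chi_l=1\}$ gives, for $W_1(\mu,\nu)\ge\varepsilon$,
$$
\|\mu-\nu\|\ge\tfrac12\,\mathbb E_g\|g_\sharp\mu-g_\sharp\nu\|_L\gtrsim W_1(\mu,\nu)/\Phi.
$$
Also,
$$
\mathbb E|\alpha(z)-\alpha(z')|_1\le\mathbb E_g\frac1L\sum_l|\alpha^l(gz)-\alpha^l(gz')|_1\lesssim\rho(z,z').
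$$
By (3), the distortion is $\lesssim\Phi\asymp\log N+\sqrt{N^{d-1}/k}$. ∎

### A.5 Properties of softmax splitting maps

Replacing every $y_i$ by $-y_i$ preserves $\sigma$ and turns $\alpha^\zeta$ into $\alpha^{-\zeta}$. So we may assume $\zeta=-\lambda\le0$. Put
$$
K=k^{1/(d-1)},\qquad M=\max\{1,\min\{\lambda,K\}\}.
$$
Write $r=\sin t$ and $\theta_i=\rho(\omega,y_i)$. We regard $\beta_i=r\theta_i$ and $\alpha_i$ as Lipschitz functions of $r\omega\in x^\perp$, with Euclidean gradient $\nabla$. They are smooth when $\omega\ne\pm y_j$ for all $j$. The gradient $\nabla\beta_i$ has norm at most 4 and does not depend on $r$.

**Lemma A.2.** *Fix $x$, $\omega$ and $0<r\le1$, and average over the directions only. Then*
$$
\mathbb E\sum_i\alpha_i\beta_i\lesssim\frac1M,\qquad
\mathbb E\sum_i|r\partial_r\alpha_i|\lesssim1,\qquad
\mathbb E\sum_i\big(|\nabla\alpha_i|+|r\partial_r\nabla\alpha_i|\big)\lesssim\frac Mr.
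$$

*Proof.* The $\theta_i$ are independent, with density $p(\theta)\lesssim\theta^{d-2}$ and distribution function $F(\theta)\asymp\theta^{d-1}$. Put $s=\lambda r$ and $Z(s)=k^{-1}\sum_ie^{-s\theta_i}$. The weighted mean $\bar\theta(s)=\sum_i\alpha_i\theta_i=-(\log Z)'(s)$ is nonincreasing in $s$.

We first show that
$$
\mathbb E[s\bar\theta(s)]\lesssim1\qquad\text{for }s\le K. \tag{14}
$$
This is trivial for $s\le1$. For $1\le s\le K$, monotonicity gives $s\bar\theta(s)\le2\log Z(s/2)-2\log Z(s)$. Jensen's inequality gives $\mathbb E\log Z(s/2)\le C-(d-1)\log s$.

Let $j=\lceil ks^{1-d}\rceil\le2ks^{1-d}$, and let $\theta_{(j)}$ be the $j$-th smallest angle. Since $\mathbb EF(\theta_{(j)})=j/(k+1)$, we have $\mathbb E\theta_{(j)}\lesssim1/s$. Also $Z(s)\ge s^{1-d}e^{-s\theta_{(j)}}$. Hence $-\mathbb E\log Z(s)\le C+(d-1)\log s$, and (14) follows.

The first assertion of the lemma is trivial if $M=1$. Otherwise, (14) and monotonicity give $\mathbb E[r\bar\theta]\lesssim r/\min\{s,K\}\le1/M$.

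For the other assertions, let $*$ index the smallest angle, and put
$$
g_i=s(\theta_i-\theta_*),\qquad\bar g=\sum_i\alpha_ig_i,\qquad Q=\sum_{i\ne*}\alpha_i(1+g_i).
$$
Differentiation gives
$$
r\partial_r\alpha_i=-\alpha_i(g_i-\bar g),\qquad\nabla\alpha_i=-\lambda\sum_{j\ne i}\alpha_i\alpha_j(\nabla\beta_i-\nabla\beta_j). \tag{15}
$$
We have $\bar g\le Q$ and $\sum_{i\ne j}\alpha_i\alpha_j\le2(1-\alpha_*)\le2Q$. Therefore
$$
\sum_i|r\partial_r\alpha_i|\le2Q,\qquad\sum_i|\nabla\alpha_i|\le16\lambda Q,\qquad\sum_i|r\partial_r\nabla\alpha_i|\le32\lambda Q.
$$
Since $\lambda\min\{1,K/s\}\le M/r$, it remains to prove that $\mathbb EQ\lesssim\min\{1,K/s\}$.

For $s\le K$, this follows from $Q\le1+s\bar\theta$ and (14). For $k=1$, we have $Q=0$. For $s>K$ and $k\ge2$, use $\alpha_i\le e^{-g_i}$ and condition on the smallest angle $v$:
$$
\begin{aligned}
\mathbb EQ&\le k^2\int_0^\pi p(v)(1-F(v))^{k-2}\int_v^\pi p(\theta)\,e^{-s(\theta-v)}\big(1+s(\theta-v)\big)\,d\theta\,dv\\
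&\lesssim\frac{k^2}s\int_0^\infty v^{d-2}(v+1/K)^{d-2}e^{-c(Kv)^{d-1}}dv\ \lesssim\ \frac Ks. \qquad ∎
\end{aligned}
$$

**Lemma A.3.** *If $\rho(a,b)=\varepsilon$, then $\|\delta_a-\delta_b\|\gtrsim\min\{1,M\varepsilon\}$.*

*Proof.* By invariance, $\|\delta_a-\delta_b\|=\varphi(\rho(a,b))$ for some function $\varphi$. The triangle inequality gives $\varphi(q\varepsilon)\le q\varphi(\varepsilon)$ for integers $1\le q\le\pi/\varepsilon$. By (2), $\varphi(\varepsilon)\ge\mathbb E|\langle x,a-b\rangle|\gtrsim\varepsilon$. This settles the case of bounded $M$.

Now take any $a,b$ at distance $\ell\le1$. With probability $\gtrsim1$, the root lies within $1/10$ of a fixed unit vector orthogonal to both points. For such a root, $t(a),t(b)\in[1,\pi-1]$ and $|t(a)-t(b)|\le\ell/2$. The $\omega$-coordinates of $a$ and $b$ are then at least $\ell/2$ apart, so $\beta_i(a)+\beta_i(b)\ge\ell/4$ for all $i$. Given this root, Lemma A.2 yields
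$$
\mathbb E\sum_i\min\{\alpha_i(a),\alpha_i(b)\}\lesssim\frac1{M\ell}.
$$
If $\ell\ge C_1/M$ for a large constant $C_1$, it follows that $\mathbb E|\alpha(a)-\alpha(b)|_1\ge1$. By (2), $\varphi(\ell)\gtrsim1$.

For $M\ge2C_1$, apply this with $\ell=q\varepsilon$ and $q=\lceil C_1/(M\varepsilon)\rceil$. We get $\varphi(\varepsilon)\gtrsim1/q\gtrsim\min\{1,M\varepsilon\}$. ∎

### A.6 Proof of Theorem 5.1

**Step 1: the measures.** Write the first two coordinates of $z$ as $z_0+\mathrm iz_1=\varrho e^{\mathrm i\vartheta}$. Let $w=w(\varrho)\in[0,1]$ be smooth, equal to 0 for $\varrho\le1/4$ and to 1 for $\varrho\ge1/2$. For an integer $n\ge1$, put
$$
h=we^{\mathrm in\vartheta},\qquad\mu=(1+\operatorname{Re}h)\,dz,\qquad\nu=dz.
$$
These are probability measures. Testing against the $O(n)$-Lipschitz function $\operatorname{Re}h$ gives $W_1(\mu,\nu)\gtrsim1/n$. Choose $n\asymp N$ so that $W_1(\mu,\nu)\ge\varepsilon$.

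Put $I_i(\tau)=\int_{\{t>\tau\}}\alpha_ih\,dz$. By (1) and Lemma A.3, the first assertion of the theorem follows once we prove, uniformly in $0<\tau<\pi$, that
$$
\mathbb E\sum_i|I_i(\tau)|\lesssim\min\{1,M\varepsilon\}\,\mathcal E. \tag{16}
$$

**Step 2: integration along meridians.** Let $X(z)=(-z_1,z_0,0,\dots,0)$. This tangent field is divergence-free, and $Xh=\mathrm inh$.

Along a meridian $z=x\cos t+\omega\sin t$, put $v=\partial_tz$. The quantity $J=\langle X(z),v\rangle=\langle X(x),\omega\rangle$ is constant, and $\partial_t\vartheta=J/\varrho^2$. Thus $h=\frac{\varrho^2w}{\mathrm inJ}\,\partial_te^{\mathrm in\vartheta}$.

Let $H=[\varepsilon,\pi-\varepsilon]$. For a $C^1$ function $G$ on $(0,\pi)$, combining the trivial bound with one integration by parts gives
$$
\Big|\int_\tau^\pi Gh\,dt\Big|\lesssim\min\Big\{1,\frac1{n|J|}\Big\}\int_H\big(|G|+|G'|\big)\,dt+\int_{[0,\pi]\setminus H}|G|\,dt. \tag{17}
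$$
For a uniform orthonormal pair $(x,\omega)$, we have $\mathbb P(|J|\le s)\lesssim s\,\mathbb E|X(x)|_2^{-1}\lesssim s$. So the minimum in (17) has mean $O(\varepsilon\log N)$.

We apply (17) twice. Each time we average first over the directions, using Lemma A.2, and then over $(x,\omega)$. Recall that $dz$ is a constant multiple of $r^{d-1}dt\,d\omega$.

For $G_i=r^{d-1}\alpha_i$, we have $\mathbb E\sum_i(|G_i|+|G_i'|)\lesssim1$. Hence
$$
\mathbb E\sum_i|I_i(\tau)|\lesssim\varepsilon\log N\lesssim\mathcal E. \tag{18}
$$
For $G_i=r^{d-1}X\alpha_i=r^{d-1}\langle X(z),\nabla\alpha_i\rangle$, we have $\mathbb E\sum_i|G_i|\lesssim Mr^{d-2}$ and $\mathbb E\sum_i|G_i'|\lesssim Mr^{d-3}$. The integral $\int_Hr^{d-3}dt$ is $O(1)$ for $d\ge3$ and $O(\log N)$ for $d=2$. In both cases,
$$
\mathbb E\sum_i\Big|\int_{\{t>\tau\}}(X\alpha_i)\,h\,dz\Big|\lesssim M\mathcal E. \tag{19}
$$

**Step 3: the boundary term.** Let $\Sigma=\{t=\tau\}$, with surface measure $dS$ normalized consistently with $dz$. From now on $r=\sin\tau$. The divergence theorem gives
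$$
\mathrm in\,I_i(\tau)=-\int_{\{t>\tau\}}(X\alpha_i)\,h\,dz-\int_\Sigma\alpha_i\,wJ\,e^{\mathrm in\vartheta}\,dS. \tag{20}
$$
Let $Y$ be the gradient of $\vartheta$ along $\Sigma$. On the support of $w$, both $Y$ and $wJ$ are $O(1)$, and their derivatives along $\Sigma$ are $O(1/r)$. We also have the identity
$$
e^{\mathrm in\vartheta}=\frac{(1-\mathrm i\,Y\cdot\nabla_\Sigma)\,e^{\mathrm in\vartheta}}{1+n|Y|_2^2}.
$$
The divergence of $Y/(1+n|Y|_2^2)$ along $\Sigma$ is $O\big(r^{-1}(1+n|Y|_2^2)^{-1}\big)$. Integrating by parts on the closed manifold $\Sigma$ therefore gives
$$
\Big|\int_\Sigma\alpha_i\,wJ\,e^{\mathrm in\vartheta}\,dS\Big|\lesssim\int_{\Sigma\cap\operatorname{supp}w}\frac{\alpha_i/r+|\nabla\alpha_i|}{1+n|Y|_2^2}\,dS.
$$
After summing over $i$ and averaging over the directions, the numerator is $O(M/r)$ by Lemma A.2. The factor $1/r$ is absorbed by $dS\asymp r^{d-1}d\omega$.

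When $(x,\omega)$ is a uniform orthonormal pair, so is $(z,v)$. Given $z\in\operatorname{supp}w$, the angle $\psi$ between $v$ and the spherical gradient of $\vartheta$ has density $\asymp\sin^{d-2}\psi$. Moreover $|Y|_2=\varrho^{-1}\sin\psi\ge\sin\psi$. So the expected sum of the absolute values of the boundary terms is at most a constant times
$$
M\int_0^{\pi/2}\frac{\psi^{d-2}}{1+n\psi^2}\,d\psi\lesssim M\mathcal E.
$$
With (19) and (20), this gives $\mathbb E\sum_i|I_i(\tau)|\lesssim M\varepsilon\,\mathcal E$. Together with (18), it proves (16).

The first assertion of the theorem follows. It gives $A\varepsilon\le\|\mu-\nu\|\lesssim\mathcal EB\varepsilon$, so $D_\varepsilon(\sigma,\alpha^\zeta)\gtrsim1/\mathcal E$.

**Step 4: the upper bound.** Take $\lambda=CN$ and $k=\lceil\lambda^{d-1}\rceil$, so that $M=\lambda$. By (15), $\sum_i|\nabla\alpha_i|\le8\lambda$. Then (3) gives $B\lesssim N$.

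The natural map from a spherical tree to the sphere is 1-Lipschitz. Projection onto edge $i$ moves a point $z$ by at most $\beta_i(z)$ on the sphere. By the triangle inequality and Lemma A.2, any two probability measures $\mu',\nu'$ satisfy
$$
W_1(\mu',\nu')\le\|\mu'-\nu'\|+\mathbb E\int\sum_i\alpha_i\beta_i\,d(\mu'+\nu')\le\|\mu'-\nu'\|+O(1/M).
$$
For large $C$, the last term is at most $\varepsilon/2$. Hence $A\ge1/2$, and $D_\varepsilon(\sigma,\alpha^\zeta)\lesssim N$. ∎
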